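# Faster-Than-Root-$n$ Estimation of Dynamic Effects When Individual Curves Lie Near a Curved Surface

Claude

*Autonomous unpublished manuscript*

## Abstract

For densely observed functional responses, the root-$n$ rate is usually regarded as optimal for varying coefficients. We show that the geometry of the individual curves can remove this barrier. We consider the functional varying-coefficient single-index model with $n$ subjects, a dense common grid of $M$ points, Gaussian measurement errors, and bounded covariates independent of the individual curves. The curves lie within root mean square distance $\delta\to0$ of an unknown $d$-dimensional surface that has smoothness $k\ge2$ and no fixed tangent direction.

For the nonconstant part of coefficient functions of smoothness $r$, we determine the minimax rate up to constant factors for every $d$. The class parameters are taken as known, and for $d\le2$ the latent density is bounded above and below. For $d\ge3$ the rate in squared error is
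$$(nM)^{-2r/(2r+1)}+\delta^2/n+n^{-1-2k/d}.$$
For $d\le2$, nearly identical subjects create further regimes, which we identify including logarithmic factors. Under additional conditions, we also obtain an efficient normal limit for the leading basis coefficients at rate $(nM)^{1/2}$.

**Keywords:** Functional data analysis; Manifold; Minimax rate; Semiparametric efficiency; Varying-coefficient model

## 1 Introduction

This paper determines how accurately covariate effects on a functional response can be estimated when subjects vary in a low-dimensional but nonlinear way. We use the functional varying-coefficient single-index model of Li, Huang & Zhu (2017), with one response component:
$$y_i(s)=X_i^T\alpha(s)+g(Z_i^T\beta)+\eta_i(s)+\varepsilon_i(s),\qquad i=1,\dots,n,\quad s\in\mathcal S. \tag{1}$$
Here $\mathcal S$ is a grid of $M$ points, $X_i\in\mathbb R^p$, $\eta_i$ is the individual curve, and $\varepsilon_i$ is measurement error. The intercept function is included in $\eta_i$.

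Our target is the dynamic effect $\alpha^\circ=\alpha-\bar\alpha$, where $\bar\alpha$ is the grid average of $\alpha$. Nothing is assumed about the stationary term $X_i^T\bar\alpha+g(Z_i^T\beta)$.

Li et al. asked whether within-curve dependence can be used to estimate (1) more efficiently. They report a gain for $\beta$ from covariance weighting. For $\alpha$, their Theorems 1(iii) and 3(iii) give the same root-$n$ limit with and without weighting. When $g\equiv0$, model (1) is that of Zhu, Li & Kong (2012), who also obtain a root-$n$ limit. The squared-error rates of Cai & Yuan (2011) and Zhang & Wang (2016) for mean functions, and of Reimherr, Sriperumbudur & Kang (2019) for regression, all contain a term $n^{-1}$. In that theory, sampling beyond $M\asymp n^{1/(2r)}$ does not improve the rate.

The term $n^{-1}$ has a simple source. Suppose that $\eta_i$ contains a fixed function $\phi$ multiplied by an independent normal score. Adding $n^{-1/2}\phi$ to a coefficient function then shifts the scores by $O(n^{-1/2})$, which cannot be detected consistently.

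This argument needs a direction in which all the curves can move. Variation in the height and location of an anatomical feature need not supply one. Such curves lie on a curved surface (Chen & Müller, 2012), and a translation moves that surface off itself. We develop this observation when $X_i$ is independent of $\eta_i$ and the surface is unknown. There are three results, whose full conditions are in Section 3.

(i) We construct an estimator for which the contribution $n^{-1}$ of the individual curves falls to $(\delta^2+n^{-2k/d})/n$. The latent variables must be bounded but need not have a density.

(ii) We find the minimax rate on all grids with $M\gg n^{1/(2r)}$, assuming a latent density bounded above and below when $d\le2$. For $\delta=0$ and a polynomial range of $M$, it equals the rate that would hold if every $\eta_i$ were observed.

(iii) Suppose that $\delta=0$, the surface has one more derivative, the latent density is smooth, and $\log n\ll M\ll n^{2k/d}$. We then find an efficient normal limit for the leading basis coefficients. The covariance of $\eta_i$ is replaced by $\sigma^2/M$ times the inverse of the mean normal projector of the surface.

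Manifold estimation concerns recovery of the surface itself, at rate $(\log n/n)^{k/d}$ without noise (Aamari & Levrard, 2019; see also Genovese et al., 2012). We estimate its displacement by a covariate polynomially faster. Chang & Hu (2026) study a different problem, in which each curve takes its values in a manifold. Among nonlinear factor methods, Feng (2020) learns latent variables from separate proxies, whereas here $X_i$ may affect every coordinate. In the panel model of Freeman & Weidner (2021), the term $X_i^T\alpha(s)$ would be absorbed into the nuisance function.

Several of our ingredients have precedents. Learning an error score goes back to adaptive estimation (Bickel, 1982) and score matching (Cox, 1985; Hyvärinen, 2005). Denoisers with zero average derivative appear in message passing (Ma & Ping, 2017). The exponent $1/2+k/d$ is that of randomized integration (Bakhvalov, 1959). Differences between close observations are used by Yatchew (1997) and Shen et al. (2020). For parametric shapes, information bounds based on normal directions are known in curve fitting (Chernov & Lesort, 2004).

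Section 2 describes the estimators and Section 3 states their properties. Section 4 verifies the geometric conditions for amplitude and phase variation. Section 5 discusses limitations. The theorems are proved in the Appendix.

## 2 The Estimation Procedure

Let $\phi_0\equiv1,\phi_1,\dots,\phi_{M-1}$ be orthonormal under the grid average. Let $a_l\in\mathbb R^p$ be the coefficients of $\alpha$ in this basis. Discarding the coefficient of $\phi_0$ removes the stationary term. We model the remaining coefficients of $\eta_i$ as $\mu(\xi_i)+\zeta_i$, where $\xi_i\in[0,1]^d$ is latent and $\mathbb E|\zeta_i|^2\le\delta^2$.

Keeping coefficients $1,\dots,L$ gives
$$Y_i=AX_i+\mu^L(\xi_i)+e_i,\qquad e_i=\zeta_i^L+\tau G_i,\qquad \tau=\sigma M^{-1/2}. \tag{2}$$
Here $A$ has rows $a_1^T,\dots,a_L^T$, and $G_i\sim N(0,I_L)$. Let $\Pi$ select the first $D\le L$ coordinates, where $D$ is fixed, and put $m=\Pi\mu$. Set
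$$h=n^{-1/d},\qquad b=h^k,\qquad v=L/M+\delta^2 .$$

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The norm $\|f\|_k$ is the maximum of the supremum norms of the derivatives of orders $0,\dots,k-1$ and the Lipschitz constant of the last one.

### 2.1 Varying-Coefficient Functions

Subtracting ordinary smoothed residual curves does not help to estimate $A$, because they reproduce any error in $A$. We instead fit a reconstruction of the individual curves whose derivative averages to zero.

Let $j_*=\lceil3k/d\rceil$ and $\kappa_j=\max\{(v+b^2)^{1/2},n^{-j/3}\}$. Split the subjects into nearly equal folds $I_0,\dots,I_{j_*+2}$, and let $\mathbb P_j$ denote the average over $I_j$. Within each fold put $\tilde X_i=\hat\Gamma^{-1}(X_i-\bar X)$, using that fold's empirical mean and covariance. Let $K$ and $K'$ be tuning constants.

**Step 0.** Start from the least squares slope $A_0=\mathbb P_0Y\tilde X^T$, and set $j=1$.

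**Step 1.** With $V_i=Y_i-A_{j-1}X_i$, let $\hat F:\mathbb R^D\to\mathbb R^L$ solve the convex problem
$$\min_F\ \mathbb P_0|V-F(\Pi V)|\quad\text{subject to}\quad\|F\|_k\le K,\quad \mathbb P_0\nabla F(\Pi V)=0. \tag{3}$$
Put $\Psi(y)=y-\hat F(\Pi y)$.

**Step 2.** Let $\varphi(x)=x(1+|x|^2/t^2)^{-1/2}$ with $t=K'\kappa_j$. Starting from $A_{j-1}$, apply
$$\mathcal T(A')=A'+\mathbb P_j\big[\varphi\{\Psi(Y-A'X)\}\tilde X^T\big] \tag{4}$$
$\lceil\log_2n\rceil$ times, and call the result $A_j$.

**Step 3.** Repeat Steps 1 and 2 for $j=2,\dots,j_*$, and put $\hat A=A_{j_*}$.

### 2.2 Nearly Identical Subjects When $d\le2$

Define
$$u=\min\big[1,\ \max\{v^{1/2}/b,\ n^{-1}(\log n)^{1-k}\}\big]. \tag{5}$$
Call a random variable a *cosine variable* if it has density $\cos^2(\pi w/2)$ on $[-1,1]$. The following update uses a fresh fold, a current estimate $\tilde A$, the last $\hat F$ and $\Psi$, a resolution $u_0$, and a constant $K''$.

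**Step 1.** Put $V_i=Y_i-\tilde AX_i$ and $x_i=\Pi V_i/h+u_0W_i$, where the entries of the $W_i$ are independent cosine variables. Join $i$ and $i'$ when $|x_i-x_{i'}|_\infty\le1$. A *block* is a connected component with exactly $q$ members, where $q=k+1$ if $d=1$ and $q=2$ if $d=2$.

**Step 2.** In a block $T$, let $z_i$ be the coordinate of $x_i$ that has the largest range over $T$. Define
$$\pi_T=\min_{i\in T}\prod_{i'\in T\setminus\{i\}}|z_i-z_{i'}|,\qquad \lambda_i=\frac{\pi_T}{\prod_{i'\in T\setminus\{i\}}(z_i-z_{i'})},\qquad u_T=\max(\pi_T,u_0).$$
The $\lambda_i$ are divided-difference weights, with $\sum_T\lambda_i=0$ and $\max_T|\lambda_i|=1$. Put $X_T=\sum_T\lambda_iX_i$ and $J_T=I-\nabla\hat F(hx_{i_T})\Pi$, where $i_T$ is the smallest index in $T$.

**Step 3.** With $\ell(x)=(1+|x|^2)^{1/2}$, replace $\tilde A$ by $\tilde A+\hat U$, where $\hat U$ minimizes the convex function
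$$\mathcal Q(U)=\sum_T\ell\left(\frac{\sum_{i\in T}\lambda_i\Psi(V_i)-J_TUX_T}{K''b\,u_T}\right). \tag{6}$$

For a large constant $C_0$, apply this update to $\hat A$ with $u_0=C_0\max(u,n^{-1/4})$, unless $u_0>1/4$. If $d=1$ and $u<n^{-1/4}$, apply it once more with $u_0=C_0u$. No update is made when $d\ge3$.

The rows $\hat a_l^T$ of the final matrix give $\hat\alpha=\sum_{l=1}^L\hat a_l\phi_l$. If a required inverse or minimizer does not exist, the estimator may be defined arbitrarily.

### 2.3 Refined Estimation

Take $L=D$ and divide the sample into halves. On the first half, compute $\hat A$ as in Section 2.1. Then solve (3) on that half, with residuals $Y_i-\hat AX_i$ and with the norm in the objective squared.

On the second half, apply (4) once to $\hat A$, with $t=K'_nM^{-1/2}$ and $K'_n\to\infty$ slowly. Exchange the halves and average the two results. Call the average $\check A$.

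## 3 Asymptotic Properties

The integers $p,d,D$ and $k\ge2$, and the numbers $r>0$ and $B\ge1$, are fixed. Everything else may depend on $n$. Stochastic orders are uniform over the laws that satisfy the stated assumptions.

**Assumption 1.** Subjects are independent and identically distributed. The $\varepsilon_i(s)$ are independent $N(0,\sigma^2)$ variables, independent of everything else, with $B^{-1}\le\sigma\le B$. The vector $X_i$ is independent of $(\xi_i,\zeta_i)$, $|X_i|\le B$, and $\Gamma=\operatorname{cov}(X_i)\succeq B^{-1}I$.

**Assumption 2.** We have $\xi_i\in[0,1]^d$ and $\mathbb E|\zeta_i|^2\le\delta^2$. The map $\mu:\mathbb R^d\to\mathbb R^{M-1}$ satisfies $\|\mu\|_k\le B$. There is $\chi:\mathbb R^D\to\mathbb R^d$ with $\|\chi\|_k\le B$ and $\chi(m(\xi))=\xi$ on $[0,1]^d$.

**Assumption 3.** Let $N(\xi)$ be the orthogonal projector of $\mathbb R^D$ onto the orthogonal complement of the range of $\nabla m(\xi)$. Then $\mathcal N=\mathbb EN(\xi)\succeq B^{-1}I$.

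**Assumption 4.** $\sum_{l\ge1}l^{2r}|a_l|^2\le B^2$.

**Assumption 5.** If $d\le2$, then $\xi$ has a density between $B^{-1}$ and $B$ on $[0,1]^d$.

Assumption 2 says that the first $D$ coefficients determine the position on the surface. Assumption 3 is the curvature condition: no direction is tangent everywhere. It forces $D>d$. The maps $\mu$ and $\chi$ and the law of $\xi$ are unknown.

The first theorem gives the basic gain.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $D\le L<M$, and $v\to0$. If $K$ and then $K'$ are chosen sufficiently large, then*
$$|\hat A-A|^2=O_p\left(\frac{L}{nM}+\frac{\delta^2}{n}+n^{-1-2k/d}\right).$$

The right side is $o(n^{-1})$, however slowly $v$ tends to zero. The error $n^{-k/d}$ in learning the surface enters as extra noise, which is averaged over subjects.

To state the optimal rate, take $u$ from (5) and define
$$\Phi_n(v)=\frac{v+n^{-2k/d}}{n}\times\begin{cases}1,&d\ge3,\\ 1/\log(\mathrm e/u),&d=2,\\ u/\log^{k-1}(\mathrm e/u),&d=1.\end{cases}$$
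Let $L_n$ be the largest integer $L$ with $L^{2r}\Phi_n(L/M+\delta^2)\le1$, and put $\mathcal R_n=L_n^{-2r}$. The loss is
$$\|\hat\alpha-\alpha^\circ\|_M^2=M^{-1}\sum_{s\in\mathcal S}|\hat\alpha(s)-\alpha^\circ(s)|^2.$$

**Theorem 2.** *Suppose that $M/n^{1/(2r)}\to\infty$ and $\delta\to0$. Let $\mathcal P_n$ be the class of laws satisfying Assumptions 1–5, and fix $\gamma\in(0,1)$.*

*(i) With $L=L_n$ and tuning constants depending only on $\gamma$ and the fixed parameters, there is $C$ such that*
$$\limsup_n\ \sup_{P\in\mathcal P_n}P\{\|\hat\alpha-\alpha^\circ\|_M^2>C\mathcal R_n\}\le\gamma .$$

*(ii) If $D>d$ and $B$ is sufficiently large, there is $c>0$ such that*
$$\liminf_n\ \inf_{\tilde\alpha}\ \sup_{P\in\mathcal P_n}P\{\|\tilde\alpha-\alpha^\circ\|_M^2>c\mathcal R_n\}\ge1-\gamma ,$$
*where the infimum is over all estimators.*

For $d\ge3$, this gives
$$\mathcal R_n\asymp(nM)^{-2r/(2r+1)}+\delta^2/n+n^{-1-2k/d}.$$

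Now let $\delta=0$. For every $d$, the rate is $(nM)^{-2r/(2r+1)}$ as long as this quantity exceeds $n^{-1-2k/d}$. In that range the $nM$ dependent measurements give the same rate as $nM$ independent ones. For sufficiently large $M$, the rate settles at the following values.

| Dimension | Limiting rate in squared error |
|---|---|
| $d=1$ | $n^{-2k-2}(\log n)^{2-2k}$ |
| $d=2$ | $n^{-k-1}(\log n)^{-1}$ |
| $d\ge3$ | $n^{-1-2k/d}$ |

For $d=1$ there is an intermediate regime. Its rate is $(n^{2k+2}M)^{-2r/(4r+1)}$ times the logarithmic factor determined by $\Phi_n$.

The last theorem is the counterpart of the weak limit in Li et al. For $L\ge D$, let $\mathcal N_L$ be defined as $\mathcal N$, with $\mu^L$ in place of $m$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, $\delta=0$, $\|\mu\|_{k+1}\le B$, $\xi$ has a density bounded by $B$, and $\log n\ll M\ll n^{2k/d}$.*

*(i) If the tuning constants are sufficiently large and $K'_n\to\infty$ sufficiently slowly, then*
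$$(nM)^{1/2}\sigma^{-1}\mathcal N^{1/2}(\check A-A)\Gamma^{1/2}$$
*converges in law to a $D\times p$ matrix of independent standard normal variables.*

*(ii) Suppose also that the density is fixed and has a $C^1$ square root with compact support in $(0,1)^d$. Let $D\le L<M$. For unit vectors $w\in\mathbb R^L$ and $x\in\mathbb R^p$, put $\vartheta=w^TAx$ and $\varsigma^2=(w^T\mathcal N_L^{-1}w)(x^T\Gamma^{-1}x)$. There is a submodel $P_t$ through the given law, obtained by changing $A$ and translating the surface by $O\{|t|(nM)^{-1/2}\}$, such that*
$$\lim_{c\to\infty}\liminf_n\sup_{|t|\le c}\mathbb E_t\,\mathcal L\left\{\frac{(nM)^{1/2}(\tilde\vartheta-\vartheta_t)}{\sigma\varsigma}\right\}\ge\mathbb E\,\mathcal L\{N(0,1)\}.$$
*This holds for all estimators $\tilde\vartheta$ based on the $(X_i,Y_i)$ and all bounded, continuous, even losses $\mathcal L$ that are nondecreasing on $[0,\infty)$.*

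Thus $\check A$ is efficient among estimators that use the same $D$ coordinates. Moreover, $\mathcal N_{M-1}$ differs from $\operatorname{diag}(\mathcal N,I)$ by at most a constant times $\sup_\xi\{\sum_{l>D}|\nabla\mu_l(\xi)|^2\}^{1/2}$. This quantity therefore controls the loss from omitting the other nonconstant coordinates.

If $g\equiv0$ is known, $\phi_0$ can be counted as an ordinary basis vector in the assumptions and proofs. The results then apply to the whole of $\alpha$.

## 4 Amplitude and Phase Variation

Take the midpoint grid on $[0,1]$ and $\phi_l(s)=\sqrt2\cos(\pi ls)$ for $l\ge1$. Let $\eta_i(s)=\eta(s;\xi_i)$, where $\xi_i$ has a fixed law on $[0,1]^d$. Regard $\eta(\cdot;\xi)$ as an element of $L^2[0,1]$ modulo constants.

**Proposition 1.** *Suppose that the $\xi$-derivatives of $\eta$ up to order $k$ are jointly continuous for $\xi$ in a neighborhood of the cube. Suppose that $\xi\mapsto\eta(\cdot;\xi)$ is injective with injective derivative on the cube, and that no nonzero function is tangent to it at every point of the support of $\xi$. Then Assumptions 2 and 3 hold with $\delta=0$, for some $D$ and $B$ and all large $M$.*

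*Proof.* Let $m_D$ consist of the first $D$ cosine coefficients in $L^2$. By compactness, $m_D\to\eta$ in $C^1$ on a slightly larger cube, on which $\eta$ is bi-Lipschitz. For large $D$, therefore, $m_D$ is an embedding. Local inverses and a partition of unity give a $C^k$ left inverse.

Suppose that the mean normal projector were singular for infinitely many $D$. There would then be unit vectors tangent to $m_D$ at every support point. They lie in convergent $d$-dimensional spaces, so a subsequence converges. Its limit is a unit vector tangent to $\eta$ at every support point, a contradiction.

For fixed $D$, the grid coefficients converge to $m_D$ in $C^k$, and both properties survive small $C^k$ perturbations. Parseval's identity and a cutoff bound $\|\mu\|_k$. ∎

Consider
$$\eta(s;\xi)=(1+\xi_1)f(s-\xi_2/2),$$
where $f$ is a $C^k$ function of period one whose first harmonic is nonzero. Let the support of $\xi$ have nonempty interior. The first Fourier coefficient shows that the map is an injective immersion.

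Suppose that a nonzero $w$ is tangent throughout the support. An interval of translates of $w$ then lies in $\operatorname{span}\{f,f'\}$. Exponentials are linearly independent on intervals, so $w$ is a single harmonic. Its translates then span this two-dimensional space, and $f$ is a sinusoid.

Proposition 1 therefore applies to every such template other than a sinusoid. The individual curves simulated by Li et al. are sinusoids with random amplitude and phase, which is the exceptional flat case.

A Gaussian process with the same covariance as our example is subject to the root-$n$ bound of Section 1 along each eigenfunction with positive eigenvalue. The gain in Theorem 1 cannot be read from the covariance function.

## 5 Discussion

Under a curvature condition, dense sampling continues to improve the estimation of dynamic effects well beyond the usual sparse-to-dense transition. Theorem 2 identifies how much it helps and where the improvement stops.

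The results use full independence between $X_i$ and the individual curves, which is stronger than a conditional mean restriction. They give no improvement for the intercept function, and we make no claim about $g$ or $\beta$. The tuning uses the class parameters, including $\delta$, so adaptation remains open. Problem (3) is convex but infinite-dimensional, and we have not studied its numerical implementation.

## Appendix: Proofs

Constants $c,C$ depend only on the fixed parameters and $K$, unless indicated otherwise. For a fitted function, $\Pr_\xi$ and $\mathbb E_\xi$ refer to a new copy of $\xi$. Put $Y_i^0=Y_i-AX_i$, and note that $\mathbb E|e_i|^2\le Cv$.

We use the following fact, which holds because squared Hellinger distance is subadditive over products.

**(H)** Shifting a family of independent standard normal or cosine variables by a vector $w$ changes its law by at most $C|w|$ in total variation.

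### A.1 Three lemmas

**Lemma 1.** *There is $\psi:\mathbb R^D\to\mathbb R^D$ with $\|\psi\|_k\le C$, $\psi\circ m=0$ on the cube, and $\|\{\mathbb E\nabla\psi(m(\xi))\}^{-1}\|\le2B$.*

*Proof.* Let $\psi_0(w)=w-m(\chi(w))$ and $Q=\nabla\psi_0$. At $m(\xi)$, the vector $Qw-w$ is tangent, so $|Qw|\ge|N(\xi)w|$. Hence $\mathbb EQ^TQ\succeq B^{-1}I$.

The matrix function $Q$ is bounded and Lipschitz. Mollifying it at a small fixed scale gives $\tilde Q$ with $\|\tilde Q\|_k\le C$ and $w^T\mathbb E(\tilde Q^TQ)w\ge|w|^2/(2B)$. Take $\psi=\tilde Q^T\psi_0$, cut off outside a large ball. Its derivative on the surface is $\tilde Q^TQ$. ∎

**Lemma 2.** *Let $\mathbb P$ be the empirical law of $n'\asymp n$ copies of $\xi$, and let $\omega>0$. With probability tending to one, simultaneously for all $f$ with values in any Euclidean space,*
$$\Pr\nolimits_\xi\{|f(\xi)|>C_\omega(\mathbb P|f|+\|f\|_kb)\}\le\omega .$$

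*Proof.* Partition the cube into about $c_\omega n$ equal cubes. Let $\bar f$ be the piecewise Taylor polynomial of degree $k-1$. Then $|f-\bar f|\le C_\omega\|f\|_kb$.

Whatever the dimension of the range, $|\bar f|^2$ is a scalar piecewise polynomial of degree at most $2k-2$. The sets $\{|\bar f|>t\}$ therefore have VC dimension at most $Cc_\omega n$. Apply the VC maximal inequality (van der Vaart & Wellner, 1996, Sections 2.6 and 2.14) and the bounded differences inequality. The empirical and true probabilities of these sets differ uniformly by at most $Cc_\omega^{1/2}+o_p(1)$.

Choose $c_\omega$ with $Cc_\omega^{1/2}\le\omega/4$. Markov's inequality under $\mathbb P$, with $t=2\mathbb P|\bar f|/\omega$, completes the proof. ∎

**Lemma 3.** *Let $\xi$ have density at most $B$, and let $0<h_1\le1$. Suppose that $\|f\|_k\le C_1$ and $\Pr_\xi\{|f|>C_1h_1^k\}\le\omega$. Then, outside a set of $\xi$ of probability at most $(B+1)\omega$, we have $|\nabla f|\le C_{\omega,C_1}h_1^{k-1}$ on the ball of radius $C_1h_1$ about $\xi$.*

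*Proof.* Use cubes of side $1/\lceil1/h_1\rceil$. Discard those in which $\{|f|\le C_1h_1^k\}$ has relative volume below $\omega$. Their total probability is at most $\omega+B\omega$.

By compactness, a polynomial of degree below $k$ that is bounded by one on a subset of the unit cube of volume $\omega$ has coefficients bounded by $C_\omega$. On each remaining cube, apply this to every scalar projection of the rescaled Taylor polynomial. The derivatives of order $j<k$ at the center are then $O(h_1^{k-j})$, and Taylor's formula gives the claim. ∎

### A.2 Proof of Theorem 1

We have $|A_0-A|=O_p(n^{-1/2})=o_p(\kappa_1)$. Suppose that $|A_{j-1}-A|=o_p(\kappa_j)$. We show that
$$|A_j-A|=O_p(\kappa_jn^{-1/2}).$$
This is $o_p(\kappa_{j+1})$, and $\kappa_{j_*}^2=v+b^2$, so the theorem follows by induction. The inequalities below hold with probability tending to one.

*The fitted reconstruction.* Chebyshev's inequality gives $\mathbb P_0|V-\mu^L(\xi)|\le C\kappa_j$. With $H=\mu^L\circ\chi$, define
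$$F^*=H-\{\mathbb P_0\nabla H(\Pi V)\}\{\mathbb P_0\nabla\psi(\Pi V)\}^{-1}\psi .$$
By Lemma 1, $\|F^*\|_k$ is bounded by a constant that does not involve $K$ or $L$. Also $\mathbb P_0\nabla F^*(\Pi V)=0$ and $F^*\circ m=\mu^L$ on the cube. So $F^*$ is feasible in (3) for large $K$, with objective at most $C\kappa_j$.

Put $f=\mu^L-\hat F\circ m$. Then $\|f\|_k\le C$ and $\mathbb P_0|f|\le C\kappa_j$. Consequently, for each $\omega>0$,
$$\Pr\nolimits_\xi\{|f|>C_\omega\kappa_j\}\le\omega,\qquad |\mathbb E_\xi\nabla\hat F(m(\xi))|=o_p(1). \tag{7}$$
The first statement is Lemma 2. For the second, the constraint gives $|\mathbb P_0\nabla\hat F(m(\xi))|\le C\kappa_j$. The function $\nabla\hat F\circ m$ is Lipschitz, and the empirical law on the cube converges in Wasserstein distance uniformly over the law of $\xi$.

*The update at the truth.* Condition on the earlier folds. The vectors $\varphi\{\Psi(Y_i^0)\}$ are independent and identically distributed, bounded by $t$, and independent of the covariates. Since $\mathbb P_j\tilde X=0$ and $|\tilde X_i|\le C$,
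$$|\mathcal T(A)-A|=O_p(\kappa_jn^{-1/2}). \tag{8}$$

*Contraction.* Since $\mathbb P_jX\tilde X^T=I$, the derivative of $\mathcal T$ in direction $U$ is
$$\mathbb P_j\big[(I-\nabla\varphi)\nabla\Psi\,UX\tilde X^T\big]+\mathbb P_j\big[\nabla\hat F\,\Pi UX\tilde X^T\big]. \tag{9}$$
On the ball $|A'-A|\le\kappa_j$,
$$|\Psi(Y_i-A'X_i)|\le|f(\xi_i)|+C|e_i|+C\kappa_j.$$
Also $\|I-\nabla\varphi(x)\|\le\min(1,2|x|/t)$. By (7), the first term of (9) is at most $C(\omega+C_\omega/K')|U|$.

In the second term, replacing the argument of $\nabla\hat F$ by $m(\xi_i)$ costs $O_p(\kappa_j)|U|$. The matrix $\nabla\hat F$ has bounded Frobenius norm. Independence of $X$ and $\xi$, together with (7), therefore makes this term $o_p(1)|U|$, uniformly in $U$ and $A'$.

Choose $\omega$ small and then $K'$ large. The map $\mathcal T$ is then a $1/2$-contraction on the ball, and by (8) it maps the ball into itself. Hence $|A_j-A|\le2|\mathcal T(A)-A|+\kappa_j/n$. ∎

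### A.3 Proof of Theorem 2(i)

The function $\Phi_n$ is nondecreasing and satisfies
$$\Phi_n(2v)\le C\Phi_n(v),\qquad cv/n\le\Phi_n(v)\le(v+1)/n.$$
Hence $L_n\to\infty$, $L_n=o(M)$, and $\Phi_n(v)\asymp\mathcal R_n$ at $L=L_n$. The squared truncation error is at most $B^2\mathcal R_n$. It remains to estimate $A$ with squared error of order $\Phi_n(v)$.

Theorem 1 does this if $d\ge3$. It also does so if the update is skipped, since $u$ is then bounded below. Assume therefore that $d\le2$ and $u_0\le1/4$. In particular, $v\le b^2$. Put $\Delta=A-\tilde A$ and
$$S=\begin{cases}n\log(\mathrm e/u_0),&d=2,\\ nu_0^{-1}\log^{k-1}(\mathrm e/u_0),&d=1.\end{cases}$$
For large $n$, both choices of $u_0$ satisfy
$$Su_0^2\ge cC_0,\qquad h^2S/n\to0. \tag{10}$$

We prove the following claim. If
$$|\Delta|=O_p(bn^{-1/2}),\qquad n|\Delta|^2/(hu_0)^2=o_p(1), \tag{11}$$
then $|\hat U-\Delta|^2\le C_\gamma b^2/S$ with probability at least $1-\gamma/2-o(1)$.

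The claim suffices. Theorem 1 gives (11) in the first pass, because $b/h\le h\le n^{-1/2}$. If a second pass is needed, the first gives $|\Delta|^2\le C_\gamma b^2n^{-5/4}$ on its success event, and this implies (11) for the second. In the final pass, $b^2/S\asymp\Phi_n(v)$, with constants depending on $C_0$.

*(a) Decoupling the blocks from the covariates.* The vector $x_i$ differs from $m(\xi_i)/h+u_0W_i$ by $\Pi(e_i+\Delta X_i)/h$. Moreover,
$$\frac{nv}{(hu_0)^2}\le\frac{nh^{2k-2}}{C_0^2}\le C_0^{-2}.$$
By (H) and (11), there is a coupling under which $x_i=m(\xi_i)/h+u_0W_i'$ for all $i$, except with probability $C/C_0+o(1)$. Here the $W_i'$ are cosine vectors independent of the data. We analyze the blocks formed from these ideal positions.

Given all variables except the covariates of this fold, the $X_T$ are independent and bounded. They have mean zero and covariance at least $B^{-1}I$.

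*(b) Geometry of a block.* The latent points of a block lie within $Ch$ of each other. Put
$$\bar\pi_T=\min_{i\in T}\prod_{i'\in T\setminus\{i\}}\frac{|\xi_i-\xi_{i'}|}{h}.$$
We claim that $u_T\asymp\max(\bar\pi_T,u_0)$. We also claim that, if $|\nabla f|\le C_\omega h^{k-1}$ in a $Ch$-neighborhood of the block, then
$$\Big|\sum_{i\in T}\lambda_if(\xi_i)\Big|\le C_\omega b\,u_T. \tag{12}$$

If $d=2$, or if the range of the $z_i$ is at most $4u_0$, both claims follow because $m$ is bi-Lipschitz and $\sum_T\lambda_i=0$.

Otherwise $d=1$. Let $l$ be the selected coordinate. The mean value theorem, applied to the two extreme points, gives $|m_l'|\ge c$ near the block. Jitter changes $\pi_T$ by at most $Cu_0$, which proves the first claim.

The function $\tilde f=f\circ m_l^{-1}$ has bounded $\|\cdot\|_k$ norm locally, and $|f(\xi_i)-\tilde f(hz_i)|\le C_\omega bu_0$. Finally, $\sum_T\lambda_i\tilde f(hz_i)$ equals $\pi_Th^k$ times a $k$th divided difference of $\tilde f$, which is bounded. This proves (12).

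*(c) Counting blocks.* Uniformly in the data of subject $i$,
$$\mathbb E\Big(\sum_{T\ni i}u_T^{-2}\ \Big|\ X_i,\xi_i,e_i\Big)\asymp S/n. \tag{13}$$
To see this, write the other latent points as $\xi_i+ht$. Their density in $t$ is of order $1/n$. A given connected $q$-tuple is isolated with probability at least $(1-C/n)^n\ge c$.

On a bounded neighborhood of the origin, or an orthant of one, the set $\{\bar\pi_T\le z\}$ has volume of order $z^2$ if $d=2$ and $z\log^{k-1}(\mathrm e/z)$ if $d=1$. For the latter, use the $k$ differences from each member in turn as coordinates. Integrating $\max(\bar\pi_T,u_0)^{-2}$ gives (13). The upper bound also holds for the sum over all connected $q$-tuples.

Adding one subject creates at most one block and destroys at most $2^D$. It destroys a given block with probability at most $C/n$. For any bounded function $\theta_T$ of the members of a block, the Efron–Stein inequality and (10) therefore give
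$$\operatorname{var}\Big(\sum_Tu_T^{-2}\theta_T\Big)\le CSu_0^{-2}\le CS^2/C_0. \tag{14}$$

*(d) The Hessian.* Partition $[0,1]^d$ into cubes $Q$ of small fixed side $a$. By (13) and (14), with probability at least $1-C_a/C_0$, every $Q$ satisfies
$$\sum_{T:\,\xi_{i_T}\in Q}u_T^{-2}X_TX_T^T\succeq cSa^dI,\qquad \sum_{T:\,\xi_{i_T}\in Q}u_T^{-2}\le CSa^d .$$
The function $J(\xi)=I-\nabla\hat F(m(\xi))\Pi$ is Lipschitz, and $\mathbb E_\xi J=I+o_p(1)$ by (7). For small $a$ and all $|U|=1$, it follows that
$$\sum_Tu_T^{-2}|J_TUX_T|^2\ge S\{c\,\mathbb E_\xi|J(\xi)U|^2-Ca^2\}\ge c'S. \tag{15}$$

Apply Lemma 3 with $h_1=h$, using (7). Call a subject *bad* if its latent point lies in the exceptional set or if $|e_i|^2>v/\omega$. This has probability at most $C\omega$. By (13), the sum of $u_T^{-2}$ over blocks with a bad member has expectation at most $C\omega S$. For small $\omega$, deleting these blocks preserves (15) with $c'/2$, except with probability $\gamma/8$.

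At $U=\Delta$, the numerator in (6) is
$$\sum_{i\in T}\lambda_i\Psi(Y_i^0)+O(h|\Delta|), \tag{16}$$
because all arguments of $\nabla\hat F$ involved are within $Ch$ of $hx_{i_T}$. By (10) and (11), $h|\Delta|=o_p(bu_0)$.

For a block without bad members, (12) and $v^{1/2}\le bu_0$ bound (16) by $K''bu_T$, once $K''$ is large. Since $\nabla^2\ell(x)\succeq(1+|x|^2)^{-3/2}I$, we obtain
$$\nabla^2\mathcal Q(U)\succeq cS(K''b)^{-2}I\quad\text{whenever }|U-\Delta|\le cK''bu_0. \tag{17}$$

*(e) The gradient.* If the remainder in (16) is omitted, $\nabla\mathcal Q(\Delta)$ is a sum of conditionally independent mean-zero terms, by (a). Its second moment is at most $CS/(K''b)^2$. The remainder contributes $O_p(h|\Delta|S/b^2)=o_p(S^{1/2}/b)$. Thus
$$|\nabla\mathcal Q(\Delta)|\le C(S/\gamma)^{1/2}/(K''b),$$
except with probability $\gamma/8+o(1)$.

Convexity and (17) now give $|\hat U-\Delta|\le CK''b(\gamma S)^{-1/2}$, provided that this bound is smaller than the radius in (17). By (10), it is when $C_0$ is large. Increasing $C_0$ also makes the exceptional probabilities $C/C_0$ and $C_a/C_0$ total at most $\gamma/4$. ∎

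### A.4 Proof of Theorem 2(ii)

*The prior.* Let $L=L_n$, $\sigma=1$ and $g=0$. Let $X$ be uniform on $\{-1,1\}^p$ and $\xi$ uniform on the cube. Take $m(\xi)=(\xi,|\xi|^2/2,0,\dots,0)$, cut off away from the cube. Then
$$|N(\xi)w|^2=\frac{(w_{d+1}-\sum_{l\le d}\xi_lw_l)^2}{1+|\xi|^2}+\sum_{l>d+1}w_l^2,$$
so Assumption 3 holds for large $B$. A cut-off coordinate projection serves as $\chi$.

Fix a smooth function $\Lambda$ that equals one on $[-1/2,1/2]^d$ and has support in $(-1,1)^d$. With $t_{jz}=2^j\xi/h-z$, define
$$f(\xi)=b\sum_{j\ge0}2^{-j(k+1/2)}\sum_{z\in\mathbb Z^d}\Lambda(t_{jz})\sum_{|\nu|\le k}W_{jz\nu}\,t_{jz}^\nu ,$$
where $\nu$ is a multi-index and the $W_{jz\nu}$ are independent cosine variables. Every realization satisfies $\|f\|_k\le C$.

For $D<l\le D+L$, take independent copies $f_l$, cosine variables $W_{il}$, and fair bits $\iota_l$. Set
$$\mu_l=L^{-1/2}f_l,\qquad \zeta_{il}=\delta L^{-1/2}W_{il},\qquad a_l=(\theta\iota_l,0,\dots,0)^T,\qquad \theta^2=c_1\Phi_n(v)/L .$$
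All other coefficients are zero. For small $c_1$, this prior is supported on $\mathcal P_n$. Reveal the $\xi_i$, and condition on the design $(X_i,\xi_i)_{i\le n}$.

*The cost of changing one observation.* Let $\rho_1\le\dots\le\rho_{k+1}$ be the distances from $\xi_i$ to its nearest neighbors, divided by $h$ and capped at one. Take the least $j$ with $2\sqrt d\,2^{-j}\le\rho_{k+1}$. Take $z$ with $t_{jz}(\xi_i)\in[-1/2,1/2]^d$. The support of this bump contains only $\xi_i$ and some of its $k$ nearest neighbors.

For each such neighbor, multiply the bump by an affine function that equals one at $\xi_i$ and zero at the neighbor. For neighbor $l$, the coefficients of this function in $t_{jz}$ can be taken to be at most $C\rho_{k+1}/\rho_l$. The product equals one at $\xi_i$ and zero at every other design point.

Adding this product to $f$ shifts the variables $W_{jz\nu}$ by a vector of norm at most $C/(b\pi_i)$, where
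$$\pi_i=\rho_1\rho_2\cdots\rho_k\,\rho_{k+1}^{1/2}. \tag{18}$$
Each bump is used by at most $k+1$ subjects.

For $d=2$, a single affine function can vanish at both of the two nearest neighbors. Suppose that they subtend the angle $\vartheta$ at $\xi_i$. The line through them is then at distance at least $h\rho_1|\sin\vartheta|/2$ from $\xi_i$. Using the better of the two constructions, we replace $\rho_2$ in (18) by $\max(\rho_2,\rho_{k+1}|\sin\vartheta|)$.

*The distribution of the cost.* Given $\xi_i$, the rescaled positions $t_1,\dots,t_{k+1}$ of its neighbors have joint density at most $C\prod_l\exp(-c|t_l|^d)$. For upper bounds, we may therefore treat them as independent and isotropic, with $\Pr(\rho_l\le z)\le Cz^d$.

- For $d\ge3$, this gives $\mathbb E\pi_i^{-2}\le C$.
- For $d=1$, it gives $\Pr(\pi_i\le z)\le Cz\log^{k-1}(\mathrm e/z)$ for $z\le1$, since $\mathbb E\rho_{k+1}^{-1/2}<\infty$.
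- For $d=2$, the ordering of the distances and the inequality $\max(x,y)\ge x^{3/4}y^{1/4}$ give
$$\pi_i\ge\rho_1|\sin\vartheta|^{1/4}\prod_{l=2}^{k+1}\rho_l^{1-1/(4k)} .$$
Every factor after $\rho_1$ has a finite inverse second moment, so $\Pr(\pi_i\le z)\le Cz^2$.

We deduce that, with probability at least $1-\gamma$,
$$\sum_i\min\{(b\pi_i)^{-2},v^{-1}\}\le C_\gamma/\Phi_n(v). \tag{19}$$
This is immediate if $v\ge b^2$, and follows from Markov's inequality if $d\ge3$.

In the remaining cases, a union bound gives $\min_i\pi_i\ge c_\gamma n^{-1}(\log n)^{1-k}$ with probability at least $1-\gamma/2$. On this event each summand is at most $C_\gamma b^{-2}\max(\pi_i,u)^{-2}$. The expectation of the last factor is at most $C\log(\mathrm e/u)$ for $d=2$, and at most $Cu^{-1}\log^{k-1}(\mathrm e/u)$ for $d=1$. Markov's inequality gives (19).

*Conclusion.* Changing $\iota_l$ from zero to one adds $\theta X_{i1}$ to observation $i$ in coordinate $l$. For each $i$, absorb this change either into $f_l$ or into the larger of the two noise terms, whichever is cheaper. By (H), the squared total variation distance between the two conditional laws is at most
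$$C\theta^2L\sum_i\min\{(b\pi_i)^{-2},v^{-1}\}.$$
On the event (19), this is at most $1/4$ if $c_1$ is small.

The two laws are then mixtures that give weight $1/2$ to a common component. The $L$ coordinates are conditionally independent. Even if the mixture labels are revealed, about half of the bits remain independent and fair.

Since $L\to\infty$, any estimator misclassifies at least $L/8$ bits with probability tending to one. Its loss is then at least $L\theta^2/32\asymp\mathcal R_n$. The supremum over $\mathcal P_n$ is at least the average under the prior. ∎

### A.5 Proof of Theorem 3

*(i)* Here $b=o(\tau)$, so Theorem 1 gives $|\hat A-A|=O_p(\tau n^{-1/2})$. Let $\mathbb P$ average over the training half, and write $\|f\|_n^2=\mathbb P|f|^2$. For a feasible $F$, put $f=m-F\circ m$ and $J=I-\nabla F\circ m$. Uniformly in $F$,
$$V_i-F(V_i)=f(\xi_i)+\tau J(\xi_i)G_i+r_i,\qquad \|r\|_n=o_p(\tau).$$
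The functions $J$ form a totally bounded set in supremum norm. Hence $\mathbb P|JG|^2=\mathbb E_\xi|J|^2+o_p(1)$ uniformly.

For the cross term, use cubes of side $h_1$, where $h_1^{-d}=o(n)$ and $h_1^k=o(\tau)$. Replace $f$ by its piecewise Taylor polynomial and $J$ by a piecewise constant. This changes $\mathbb Pf^TJG$ by $o_p(\|f\|_n+\tau)$.

The resulting functions $J^Tf$ lie in a fixed linear space of dimension $o(n)$. The projection of $(G_i)$ onto that space has empirical norm $o_p(1)$. Thus, uniformly in $F$,
$$\mathbb P|V-F(V)|^2=\|f\|_n^2+\tau^2\mathbb E_\xi|J|^2+o_p(\|f\|_n^2+\tau^2). \tag{20}$$

Let $\psi(w)=N(\chi(w))\{w-m(\chi(w))\}$, cut off away from the surface. Since $\|\mu\|_{k+1}\le B$, we have $\|\psi\|_k\le C$. On the surface, $\nabla\psi=N$. The function $w-\{\mathbb P\nabla\psi(V)\}^{-1}\psi(w)$, cut off outside a large ball, is feasible with probability tending to one. It has $f=0$ and $J=J^*+o_p(1)$, where $J^*=\mathcal N^{-1}N$.

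Since $\mathbb E|J^*|^2=\operatorname{tr}\mathcal N^{-1}$, the minimum of (20) is at most $\tau^2\{\operatorname{tr}\mathcal N^{-1}+o_p(1)\}$. The minimizer therefore has $\|f\|_n=O_p(\tau)$.

Lemma 2, and Lemma 3 with $h_1=\tau^{1/k}$, show that $\nabla f=J\nabla m$ tends to zero in probability. Hence $\mathbb E_\xi|J-JN|^2=o_p(1)$. As in (7), $\mathbb E_\xi J=I+o_p(1)$. It follows that $\mathbb E_\xi\operatorname{tr}(JJ^{*T})=\operatorname{tr}\mathcal N^{-1}+o_p(1)$, and so
$$\mathbb E_\xi|J|^2=\operatorname{tr}\mathcal N^{-1}+\mathbb E_\xi|J-J^*|^2+o_p(1).$$
Substituting in (20) gives $\|f\|_n=o_p(\tau)$ and $\mathbb E_\xi|J-J^*|^2=o_p(1)$.

By Lemma 2 again, $\Psi(Y^0)=\tau J^*(\xi)G+o_p(\tau)$ for a new subject. The map $\varphi$ is 1-Lipschitz and bounded by $t$. If $K_n'\to\infty$ slowly enough, then
$$\mathbb E|\varphi\{\Psi(Y^0)\}-\tau J^*(\xi)G|^2=o(\tau^2).$$
This difference is independent of $X$, so it contributes $o_p(\tau n^{-1/2})$ to $\mathcal T(A)$, as in (8). The bound on (9) shows that $\mathcal T$ now has Lipschitz constant $o_p(1)$ on the ball of radius $\tau$ about $A$. Averaging the two halves gives
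$$\check A-A=\frac\tau n\sum_{i=1}^n\mathcal N^{-1}N(\xi_i)G_i(X_i-\mathbb EX)^T\Gamma^{-1}+o_p(\tau n^{-1/2}).$$
Lyapunov's central limit theorem proves (i).

*(ii)* Let $N_L(\xi)$ be the normal projector of $\mu^L$. Write any $y\in\mathbb R^L$ as
$$y=N_L(\xi)y+\nabla\mu^L(\xi)c(\xi).$$
Applying $\Pi$ gives $|N\Pi y|\le|N_Ly|$ and $|c|\le B(|\Pi y|+|N_Ly|)$. By Assumption 3, $\mathcal N_L^{-1}$ is therefore bounded uniformly in $L$.

Take $y=\mathcal N_L^{-1}w$, $\theta=t\tau n^{-1/2}$, and $x_i^*=x^T\Gamma^{-1}(X_i-\mathbb EX)$. Define $P_t$ by adding $\theta x_i^*y$ to $Y_i$. This changes $A$ and translates the surface, and $\vartheta_t-\vartheta_0=\theta\varsigma^2$.

Replace $\xi_i$ by $\xi_i-\theta x_i^*c(\xi_i)$. Given $X_i$, this changes its law by $O(\theta^2)$ in squared Hellinger distance, by the assumption on the density. The joint law changes by $o(1)$, because $n\theta^2=t^2\tau^2\to0$. The response becomes
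$$AX_i+\mu^L(\xi_i)+\theta x_i^*N_L(\xi_i)y+O(\theta^2)+\tau G_i .$$
Dropping the remainder costs $O(n\theta^4/\tau^2)=o(1)$ in Kullback–Leibler divergence.

Now reveal the $\xi_i$. The result is a Gaussian linear model in $t$, with information
$$n^{-1}\sum_i(x_i^*)^2|N_L(\xi_i)y|^2=\varsigma^2+o_p(1).$$
Along any subsequence on which $\varsigma$ converges, this model is locally asymptotically normal. The local asymptotic minimax theorem (van der Vaart & Wellner, 1996, Section 3.11) gives the stated bound. ∎
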